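\documentclass[a4paper]{article}

\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage{titlesec}
\titleformat*{\subsection}{\normalsize\bfseries}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{cor*}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{rem*}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ex}{\mathrm{ex}}

\title{On the Number and Stability of Compatibility Constraints for Conditional Distributions with Zeroes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a probabilistic model is specified by two conditionals,
we would like a simple test of whether they come from one joint distribution.
If no probability is zero, it is enough to test one local constraint for each $2\times2$ submatrix.
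Zeroes introduce non-local constraints, on longer loops,
which have recently been used to explain why the problem is PSPACE-complete for succinct models.
In this paper, we determine how complicated the constraints can be.
For variables with $n$ values,
the greatest number of independent non-local constraints is $(1+o(1))n^{3/2}$,
improving on a construction of order $n\log n$.
We then show that local tests can be unreliable even when there are no non-local constraints.
There are patterns of zeroes for which the local constraints imply compatibility,
but must be checked to order $n^{3/2}$ binary digits to imply approximate compatibility,
and this is the worst possible.
Furthermore, we determine which abelian groups the non-local constraints can form,
up to a constant factor in~$n$.
All three results extend to tests on loops of any fixed length,
with $n^{3/2}$ replaced by the corresponding Tur\'an number.
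\end{abstract}

\section{Introduction}

Two conditionals $p(x|y)$ and $p(y|x)$ are compatible
if some joint distribution on $\X\times\Y$ gives rise to both \citep{AP}.
When every probability is non-zero,
this amounts to one equation for each choice of two rows and two columns \citep{AG94}.
When there are zeroes, we need an equation for each loop of non-zero entries
that moves alternately along rows and columns \citep{SS}.

For conditionals encoded as circuits,
\citet{Emerson} shows that compatibility is co-NP-complete in the first case
and PSPACE-complete in the second.
To account for the difference, Emerson distinguishes \emph{local} constraints, on loops of four entries,
from \emph{non-local} constraints, which are not products of local ones,
and describes the latter by a homology group.
For variables with $n$ values,
that paper constructs examples with about $n\log n$ independent non-local constraints,
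and examples where their number and length are both about $2\sqrt{n}$.

This leaves two questions.
The first is how far these examples are from the worst case,
since the upper bound from linear algebra is $(n-1)^2$.
We give an exact answer in terms of graphs without short cycles,
and the two quantities improve to $(1+o(1))n^{3/2}$ and $\Theta(\sqrt{n\log n})$.
The second is whether a table with no non-local constraints behaves like a table with no zeroes.
For exact compatibility it does, since the same test works.
However, with no zeroes the test is also stable:
conditionals that nearly pass are nearly compatible.

Our main result is that zeroes can destroy this stability, by a factor of $2^{\Theta(n^{3/2})}$ and no more.
We construct conditionals with no non-local constraints,
where every local constraint holds to $\Omega(n^{3/2})$ digits,
but a constraint on six entries fails by a factor of~8.
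Testing all loops of length up to $2k$ does not remove the problem.
For each fixed $k$, the number of digits required has the same order as
the greatest number of edges in an $n\times n$ bipartite graph with no such loops.
The order of this Tur\'an number is the subject of a conjecture of \citet{Erdos},
but we obtain matching bounds without needing to know it.
The same construction realises every finitely generated abelian group of up to the corresponding size.

The closest earlier results concern simplicial complexes on $n$ vertices.
There, the torsion in the first homology group has maximum order $2^{\Theta(n^2)}$ \citep{Kalai},
and every abelian group of order at most $2^{cn^2}$ occurs, for some $c>0$ \citep{Newman}.
\citet{Rudd} relates torsion to the cost of filling loops.
However, the faces of a simplicial complex can be chosen freely,
whereas in our setting every short loop imposes a constraint, whether it is wanted or not.
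For flag complexes, where every triangle is filled,
a recent preprint connects torsion with the triangle removal lemma \citep{Flag}.
Most of our work goes into controlling the unwanted short loops.

\section{Loops and Constraint Groups}

Let $|\X|=|\Y|=n$, and suppose the two conditionals have the same zeroes.
Their \textbf{support} is the bipartite graph $G$ with sides $\X$ and $\Y$,
and an edge $xy$ whenever $p(x|y)>0$.
By compatibility we mean strong compatibility,
so the joint must have non-zero marginals.
Logarithms are in base~2.

Orient the edge set $E$ from $\X$ to $\Y$.
A closed walk then defines a vector in $\Z^E$, counting edges with signs.
These vectors generate the cycle group $Z(G)$,
and we write $\|z\|$ for the sum of the absolute values of the coordinates of~$z$.
A \textbf{loop} is a cycle of $G$ without repeated vertices, followed in either direction.
Each $z\in Z(G)$ is a sum of loops of total length~$\|z\|$.
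Given a spanning forest, each remaining edge closes one \emph{fundamental} loop,
and these form a basis of $Z(G)$.

\begin{defn}
Let $\theta(xy)=\log p(y|x)-\log p(x|y)$, extended linearly to $\Z^E$.
A loop $\gamma$ has \textbf{ratio} $2^{\theta(\gamma)}$ and \textbf{error} $|\theta(\gamma)|$.
\end{defn}

For compatible conditionals, $\theta(xy)=\log p(y)-\log p(x)$, and so every loop has error~0.
The standard converse has the following quantitative form.

\begin{lem}\label{lem:forest}
If every fundamental loop of some spanning forest has error at most $\delta$,
there is a joint which reproduces $p(y|x)$ exactly, and $p(x|y)$ to within a factor $2^{2\delta}$.
\end{lem}

\begin{proof}
Choose numbers $\alpha(v)$ with $\theta(xy)=\alpha(y)-\alpha(x)$ on the forest.
This equation holds to within $\delta$ on all other edges.
Take the joint proportional to $2^{\alpha(x)}p(y|x)$.
This quantity is within a factor $2^\delta$ of $2^{\alpha(y)}p(x|y)$,
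and normalising a column costs at most another factor~$2^\delta$.
\end{proof}

If there are no zeroes, one row and one column form a spanning tree whose fundamental loops all have length~4.
This is why the local test is stable in that case.

\begin{defn}
Given $k\geq2$, a loop is \textbf{short} if its length is at most $2k$.
The \textbf{constraint group} $A_k(G)$ is the quotient of $Z(G)$ by the subgroup generated by the short loops.
Short loops are \textbf{sufficient} for $G$ if any conditionals with support $G$
and error~0 on every short loop are compatible.
\end{defn}

For any real function $\eta$ on the edges, and positive weights $w$ and $\lambda$, we can define:
\begin{equation}\label{eqn:realise}
p(y|x)\propto w(xy)
\qquad\qquad
p(x|y)\propto w(xy)\,\lambda(x)\,2^{\eta(xy)}
\end{equation}
Around a loop, all weights and normalisation constants cancel, so $\theta=-\eta$ on $Z(G)$.
Every homomorphism $A_k(G)\to\mathbb{R}$ therefore comes from some conditionals,
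and so short loops are sufficient iff $A_k(G)$ is finite.

The case $k=2$ recovers the group studied by Emerson.\footnote{%
For connected $G$, it is also the abelianisation of the discrete fundamental group of \citet{BKLW}.}
The \emph{non-zero polygonal complex} has a vertex for each non-zero entry,
an edge or triangle for each two or three such entries in a row or column,
and a square for each $2\times2$ submatrix without zeroes.

\begin{lem}
The first homology group of the non-zero polygonal complex is $A_2(G)$.
The least length of a loop with non-zero class is the same in both descriptions.
\end{lem}

\begin{proof}
Send each entry to the midpoint of its edge in $G$,
and each edge of the complex to the path through the shared row or column.
A 1-cycle maps to zero iff its part in each row and each column is itself a 1-cycle,
that is, iff it is a sum of boundaries of triangles.
The squares map to the loops of length~4.
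Finally, lengths do not increase,
and each loop of $G$ is the image of a loop of equal length.
\end{proof}

Our bounds are all expressed using one quantity.

\begin{defn}
Let $\ex_k(n)$ be the greatest number of edges in an $n\times n$ bipartite graph with no short loops,
and let $R_k(n)=\ex_k(n)-2n+1$.
\end{defn}

It is known that $\ex_2(n)=(1+o(1))n^{3/2}$ \citep{KST},
and that $\ex_2(n)=(q+1)n$ when $n=q^2+q+1$ for a prime power~$q$ \citep{Reiman}.
For each fixed $k$, we have the following classical bounds \citep[for a survey, see][]{FS}:
\begin{equation}\label{eqn:turan}
\Omega\big(n^{1+1/(2k-1)}\big)\leq\ex_k(n)\leq O\big(n^{1+1/k}\big)
\end{equation}
The upper bound is also attained for $k=3$ and $k=5$ \citep{Benson},
and Erd\H{o}s's conjecture is that it is attained for all~$k$.
By~\eqref{eqn:turan}, $R_k(n)\sim\ex_k(n)$ for fixed~$k$.
Choosing $m\leq n$ rows and $m$ columns at random gives:
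\begin{equation}\label{eqn:scale}
\ex_k(m)\geq(m/n)^2\,\ex_k(n)
\end{equation}

A support with at most $n$ vertices can be \emph{padded} to size $n\times n$
by attaching vertices of degree~1, which creates no loops.

\section{The Number of Non-local Constraints}\label{sec:number}

If all non-local constraints are longer than $2k$, then $A_2(G)=A_k(G)$.
The following result therefore gives the exact trade-off between their number and their length.
It applies whether we count independent constraints by the free rank
or by the least number of generators.

\begin{thm}\label{thm:number}
For all $n$ and all $k\geq2$, the group $A_k(G)$ of an $n\times n$ support
can be generated by $R_k(n)$ elements.
There is an $n\times n$ support with no short loops and $A_2(G)=A_k(G)\cong\Z^{R_k(n)}$.
\end{thm}

\begin{cor*}
The greatest number of independent non-local constraints is $(1+o(1))n^{3/2}$,
and it is exactly $q^3$ when $n=q^2+q+1$ for a prime power~$q$.
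The greatest $t$ for which there can be $t$ independent non-local constraints,
with no non-local constraint shorter than~$t$, is $\Theta(\sqrt{n\log n})$.
\end{cor*}

For example, Emerson's construction is optimal for $n=7$, where it gives~8,
but for $n=31$ it gives 94, compared with the optimum of~125.
The proofs are given in \S\ref{sec:number-upper} and \S\ref{sec:number-lower}.
They are short, because an entry that closes a short loop contributes no new generator,
and so can be discarded.
This is the idea behind the greedy spanners of \citet{ADDJS}.

\subsection{Proof of upper bound: Short Loops Do Not Add Generators}\label{sec:number-upper}

Extend a spanning forest of $G$ to a maximal subgraph $B$ with no short loops.
Adding edges between components makes $B$ connected without creating any loop,
so $Z(B)$ has rank at most $R_k(n)$.
By maximality, every edge of $G$ outside $B$ forms a short loop with some path in~$B$.
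Replacing each such edge by a fixed choice of path defines a homomorphism:
\begin{equation}\label{eqn:sigma}
\sigma:Z(G)\to Z(B)
\end{equation}
This fixes $Z(B)$, and $z-\sigma(z)$ is a sum of at most $\|z\|$ short loops.
Hence $Z(B)$ maps onto $A_k(G)$, as required.

For the second part of the Corollary, suppose the number and length are both at least $t\geq5$.
Then $t\leq2n$, and $R_k(n)\geq t$ for $k=\lceil t/2\rceil-1$.
This gives a graph with $2n$ vertices, $2n+t-1$ edges, and no loop shorter than~$t$.
\citet{BS} show that a graph with $v\geq4$ vertices and $v+s$ edges, where $s\geq2$,
has a cycle of length at most $\frac{2(v+s)}{3s}(\log s+\log\log s+4)$.
Therefore $t^2=O(n\log n)$.

\subsection{Proof of lower bound: Supports without Short Loops}\label{sec:number-lower}

A graph attaining $\ex_k(n)$ is connected, since otherwise we could add an edge.
It has no short loops, so $A_2(G)=A_k(G)=Z(G)\cong\Z^{R_k(n)}$.
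This completes Theorem~\ref{thm:number},
and the first part of the Corollary follows from the values of $\ex_2(n)$ quoted above.

For the second part, take a 3-regular graph with $2t$ vertices
whose cycles all have length $\Omega(\log t)$ \citep{ES}.
Its cycle group has rank greater than~$t$.
Replace each of its $3t$ edges by a path of length $2\lfloor n/(6t)\rfloor$.
The result is bipartite with at most $n$ vertices,
and every loop has length $\Omega((n/t)\log t)$.
This is at least $t$ when $t$ is a small enough constant multiple of $\sqrt{n\log n}$.
Padding completes the proof.

\begin{rem*}
The bound $n^{3/2}$ is attained asymptotically by succinct conditionals.
Let $\X=\Y=\mathbb{F}_q^2$ for $q$ a power of~2,
and let both conditionals equal $1/q$ when $x_2+y_2=x_1y_1$, and 0 otherwise.
Two rows share at most one non-zero column, so the rank is at least $q^3-2q^2+1$.
\end{rem*}

\section{The Stability of Local Constraints}

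We now turn to the opposite situation, where short loops are sufficient.
Recall the following incompatible conditionals of \citet{AG98},
whose only loop has length~6 and ratio~8:
\begin{equation}\label{eqn:AG}
p(y|x)=\begin{pmatrix}
\frac12&\frac12&0\\[.5ex] 0&\frac12&\frac12\\[.5ex] \frac12&0&\frac12
\end{pmatrix}
\qquad\qquad
p(x|y)=\begin{pmatrix}
\frac13&\frac23&0\\[.5ex] 0&\frac13&\frac23\\[.5ex] \frac23&0&\frac13
\end{pmatrix}
\end{equation}
If this loop occurs inside a larger table with no non-local constraints,
then some local constraint must fail.
The next result determines how slight the failure can be.

\begin{thm}\label{thm:stable}
For each $k\geq2$ there are constants $c_1,c_2>0$ such that the following hold for all large~$n$.
\begin{enumerate}
\item[(a)] If short loops are sufficient for an $n\times n$ support,
and they all have error at most $\varepsilon$,
then every loop has error at most $2^{c_2R_k(n)}\varepsilon$.
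\item[(b)] There are conditionals with a connected $n\times n$ support $G$, where $A_k(G)=0$,
such that every short loop has error at most $2^{-c_1R_k(n)}$,
but a loop of length $2k+2$ has ratio~8.
\end{enumerate}
\end{thm}

Together with Lemma~\ref{lem:forest}, part~(a) shows that $O(R_k(n))$ digits
certify that the conditionals are close to compatible.
In part~(b), the ratio involves $4k+4$ probabilities,
so any compatible pair must change one of them by a factor of at least $8^{1/(4k+4)}$.
The number of digits required is therefore
$\Theta(n^{3/2})$ when testing loops of length~4,
$\Theta(n^{4/3})$ for lengths up to~6,
and $\Theta(n^{6/5})$ for lengths up to~10.

The same proof tells us which constraint groups are possible.
For an abelian group $A\cong\Z^r\oplus T$ with $T$ finite,
define its \textbf{size} to be $r+\log|T|$.

\begin{thm}\label{thm:groups}
For each $k\geq2$ there are constants $c_1,c_2>0$ such that, for all large $n$,
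the group $A_k(G)$ of every $n\times n$ support has size at most $c_2R_k(n)$,
and every finitely generated abelian group of size at most $c_1R_k(n)$
is isomorphic to $A_k(G)$ for some connected $n\times n$ support.
\end{thm}

In particular, taking $k=2$ and a power of $\Z/2$,
a support can need $\Omega(n^{3/2})$ generators for its non-local constraints,
although none of them has to be checked.

The upper bounds are proved in \S\ref{sec:upper},
and the lower bounds in \S\ref{sec:marked}--\ref{sec:finish}.
For the lower bounds, we arrange for an error to be doubled many times in succession.
Repeated doubling is also used by \citet{Newman}, who credits it to Speyer.
Giving each doubling its own rows and columns would allow only $O(n)$ doublings,
so each vertex must be shared between many of them.

It would be natural to look for a dense graph in which each edge lies on exactly one short loop.
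However, for $k=2$, Solymosi conjectured that such graphs have only $o(n^{3/2})$ edges \citep[see][]{TV}.
We ask for less: each useful loop should have \emph{three} edges of its own,
which is enough to perform an addition.
All other edges can be set to zero.
We find such loops by adding a few random edges to an arbitrary extremal graph.

\subsection{Proof of upper bounds: Small Presentations}\label{sec:upper}

Write $R=R_k(n)$ and $\mu=4k^2$.
Take $B$ and $\sigma$ from~\eqref{eqn:sigma},
and identify $Z(B)$ with $\Z^m$, where $m\leq R$, using the coordinates outside a spanning forest.
Call $\sigma(\gamma)$ a \emph{relator} if $\gamma$ is a short loop.
A relator has norm at most $\mu$, and is a sum of at most $2k+1$ short loops.
Therefore $A_k(G)\cong\Z^m/\Lambda$, where $\Lambda$ is the lattice generated by the relators.

Let $s$ be the rank of $\Lambda$.
Choose $s$ relators and $s$ coordinates giving a non-singular matrix,
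and let $\Delta$ be the absolute value of its determinant (with $\Delta=1$ if $s=0$).
As in \citet{Kalai}, Hadamard's inequality gives $\Delta\leq\mu^s$.
The order of the torsion subgroup is the greatest common divisor
of the $s\times s$ minors of the matrix of all relators, so it is at most~$\Delta$.
The size of $A_k(G)$ is thus at most $m-s+s\log\mu\leq R\log\mu$,
as claimed in Theorem~\ref{thm:groups}.

Now suppose $z\neq0$ is a sum of short loops, so that $\sigma(z)\in\Lambda$.
The chosen relators generate a sublattice $\Lambda_0$ of index at most $\Delta$,
since projection to the chosen coordinates is injective on~$\Lambda$.
Every element of $\Lambda/\Lambda_0$ is therefore a sum of fewer than $\Delta$ relators.
Subtracting such a sum from $\sigma(z)$ leaves an element of $\Lambda_0$
of norm at most $\mu(\|z\|+\Delta)$.
By Cramer's rule and Hadamard's inequality,
each of its $s$ coefficients is at most $\mu^s(\|z\|+\Delta)$ in absolute value.
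The number of short loops needed to express $z$, counting repetitions, is therefore at most:
\begin{equation}\label{eqn:fill}
\|z\|+(2k+1)\big(\Delta+s\mu^s(\|z\|+\Delta)\big)\leq2^{O(R)}\|z\|
\end{equation}

If short loops are sufficient, $A_k(G)$ has some finite order~$t$.
For any loop $\gamma$, we apply~\eqref{eqn:fill} to $z=t\gamma$ and divide by $t$,
giving $|\theta(\gamma)|\leq2^{O(R)}\cdot2n\varepsilon$.
Since $R\geq n$ for large $n$, this proves Theorem~\ref{thm:stable}(a).

\subsection{Proof of lower bounds: Equating and Cancelling Edges}\label{sec:marked}

From now on $k$ is fixed, and implied constants may depend on it.
It is easier to build a group whose generators are edges, rather than loops.

\begin{defn}
A \textbf{marked graph} $(G,D)$ is a bipartite graph with a set $D$ of \textbf{dead} edges.
The other edges are \textbf{live}.
Its group $A(G,D)$ is the quotient of $\Z^E$ by the dead edges and the short loops.
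\end{defn}

If $D$ is a spanning tree, then $A(G,D)\cong A_k(G)$.
Disjoint unions give direct sums, and making an edge dead sets that generator to zero.
The next lemma equates many pairs of edges,
at a cost that depends only on the number of their vertices.
It is a discrete form of the double mapping cylinder.

\begin{lem}[Linking]\label{lem:link}
Let $(G,D)$ be a marked graph, let $F$ be a bipartite graph,
and let $\varphi,\psi:F\to G$ be graph homomorphisms that preserve sides.
By adding $(2k+1)|V(F)|$ vertices, and edges that each meet a new vertex,
we can obtain a marked graph whose group is $A(G,D)$
with the extra relations $\varphi(e)=\psi(e)$ for $e\in E(F)$.
\end{lem}

\begin{proof}
For each vertex $v$ of $F$, let $v_0=\varphi(v)$ and $v_{2k+2}=\psi(v)$.
Join these by a path through new vertices $v_1,\dots,v_{2k+1}$.
The edges of these paths are dead, and we call them \emph{rails}.
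For each edge $e=xy$ of $F$, add live \emph{rungs} $x_iy_i$ for $1\leq i\leq2k+1$.
The graph remains bipartite, since the paths have even length.
Write $e_i$ for the edge $x_iy_i$ followed from $x_i$ to~$y_i$.
The loops $x_iy_iy_{i+1}x_{i+1}$ give:
\[
\varphi(e)=e_0=e_1=\dots=e_{2k+2}=\psi(e)
\]
So the new group is generated by the old edges, and satisfies the stated relations.

We must show that every other short loop $\gamma$ gives a consequence of these relations and the old ones.
Since $\gamma$ has at most $2k$ edges,
there is some $j\in\{0,\dots,2k+1\}$ for which it uses no rail of the form $v_jv_{j+1}$.
\emph{Fold} $\gamma$ by fixing the old vertices,
and sending $v_i$ to $\varphi(v)$ if $i\leq j$, and to $\psi(v)$ otherwise.
Each rail of $\gamma$ collapses to a vertex, and each rung $e_i$ becomes $\varphi(e)$ or $\psi(e)$.
So, modulo the rails and the displayed relations,
$\gamma$ equals a closed walk in $G$ of length at most~$2k$.
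This walk is a sum of short loops of~$G$.
\end{proof}

\begin{lem}[Unmarking]\label{lem:unmark}
A marked graph $(G,D)$ with $v$ vertices is an induced subgraph of a connected bipartite graph $G^*$,
with $(2k+2)v+2$ vertices, such that $A_k(G^*)\cong A(G,D)$.
Furthermore, suppose $\omega:E(G)\to\Z$ vanishes on all short loops of $G$,
and $|\omega(e)|\leq1$ for $e\in D$.
Extending $\omega$ by zero, we have $|\omega(\gamma)|\leq2k$ for every short loop $\gamma$ of~$G^*$.
\end{lem}

\begin{proof}
Add a separate edge $f$ to $G$, and regard $f$ as the only dead edge.
Apply Lemma~\ref{lem:link} to $F=(V(G),D)$,
where $\varphi$ is the inclusion, and $\psi$ sends each vertex to the end of $f$ on its own side.
The resulting group is $A(G,D)$.
The dead edges of the resulting graph $G^*$ are $f$ and the rails.
These form a spanning tree, so the group is also $A_k(G^*)$.

A short loop $\gamma$ folds to a closed walk in either $f$ or~$G$.
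In the first case, $\gamma$ uses no edge of $G$, so $\omega(\gamma)=0$.
In the second case, $\omega$ vanishes on the walk,
which consists of the edges that $\gamma$ uses in $G$, together with at most $2k$ edges of~$D$.
Hence $|\omega(\gamma)|\leq2k$.
\end{proof}

\subsection{Proof of lower bounds: Loops with Three Private Edges}

We need many additions, and we need the output of each to be the input of the next.

\begin{defn}
Let $B$ be a bipartite graph with no short loops,
and let $B_1,\dots,B_L$ be bipartite graphs containing $B$, with the same two sides,
which we call \textbf{layers}.
A \textbf{private triple} in a layer is a sequence $(a,b,c)$ of three edges of $B$,
which are consecutive on a short loop of that layer,
and none of which lies on any other short loop of that layer.
A \textbf{track} is a sequence of distinct edges of $B$,
where each consecutive pair $(a,b)$, called a \textbf{step},
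is assigned a layer and a private triple $(a,b,c)$ in that layer.
\end{defn}

Here we do not distinguish a loop from its reverse.

\begin{lem}\label{lem:tracks}
There is a constant $L$ such that, for all large $n$,
there is a graph $B$ with at most $4n$ vertices, with $L$ layers,
and with at most $2n$ edge-disjoint tracks having at least $\ex_k(n)/16$ steps in total.
Different steps in the same layer use different loops.
\end{lem}

\begin{proof}
\emph{The base graph.}
Start from a graph with $M=\ex_k(n)$ edges and no short loops, and let $d=\lceil M/n\rceil$.
By~\eqref{eqn:turan}, we have $d^{2k-1}\geq\kappa n$ for a constant $\kappa>0$.
Split each vertex $v$ into $\lceil\deg(v)/d\rceil$ vertices of degree at most~$d$.
This creates no short loop, and gives at most $2n$ vertices on each side.
Now repeatedly delete vertices of degree below $M/(8n)$, which removes at most $M/2$ edges.
The remaining graph $B$ has at least $M/2$ edges, and all its degrees lie between $d/16$ and~$d$.

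\emph{Routes.}
A \emph{route} is a path $v_0v_1\dots v_{2k-1}$ in $B$ whose \emph{centre} $v_{k-1}$ lies in~$\X$.
The reverse of a route is not a route.
Its middle edges and its \emph{closing pair} are:
\[
a=v_{k-2}v_{k-1}\qquad b=v_{k-1}v_k\qquad c=v_kv_{k+1}\qquad f=v_0v_{2k-1}
\]
The pair $f$ joins opposite sides, and is not an edge of~$B$. We claim:
\begin{quote}
$(*)$ No other path in $B$ from $v_0$ to $v_{2k-1}$, of length at most $2k-1$,
passes through $v_{k-1}$ or~$v_k$.
\end{quote}
Suppose there is one, and cut both paths at that vertex.
On one side of the cut the two pieces differ,
so they contain a loop, and their lengths sum to at least $2k+2$.
The other two pieces then have total length at most $2k-4$,
so they coincide and have length at most $k-2$.
But the pieces of the route have lengths $k-1$ and $k$, a contradiction.

The claim has two consequences.
Different routes with the same centre have different closing pairs.
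Also, in $B+f$, the only short loop through $a$, $b$ or $c$ is the route closed by~$f$.

Each centre has at most $d^{2k-1}$ routes.
Any walk of length $2k-1$ in $B$ that does not backtrack is a path.
So, for large $n$, each ordered pair of distinct edges at $x\in\X$
occurs as $(a,b)$ in at least $(d/32)^{2k-3}$ routes with centre~$x$.

\emph{Random layers.}
Set:
\[
K=64^{2k}\qquad
L=\big\lceil\max\{K/\kappa,\ 3\cdot16^kK^2\}\big\rceil\qquad
\rho=\frac{K}{L\,d^{2k-2}}
\]
Then $\rho\leq1$ and $n\rho\leq d$.
Form each layer by adding to $B$ each missing edge between the two sides with probability~$\rho$,
making all choices independently.

Fix a vertex $x\in\X$ of $B$, of degree~$d_x$.
We define a directed multigraph whose nodes are the edges of $B$ at~$x$.
For each route with centre $x$, and each layer containing its closing pair,
draw an \emph{arc} from $a$ to~$b$.
These arcs appear independently, because the closing pairs are different.
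The expected number of arcs is at most $Ld^{2k-1}\rho=Kd$.

Let $S$ and $S'$ be disjoint sets of $\lceil d_x/4\rceil\geq d/64$ nodes each.
The number of arcs from $S$ to $S'$ is binomial, with mean at least $L(d/64)^{2k-1}\rho=64d$.
By the Chernoff bound, it is at most $32d$ with probability at most $e^{-8d}$.
There are at most $3^d$ choices of $(S,S')$.
So, with probability at least $3/4$, every choice has more than $32d$ arcs.

\emph{Unwanted loops.}
Call an arc \emph{spoiled} if one of its three middle edges lies on a second short loop in its layer.
Condition on a given arc being present, with closing pair $f$, and fix one of its middle edges.
By~$(*)$, a second short loop through this edge must use a \emph{random} edge,
meaning one outside $B+f$.
So the ends of the middle edge are joined by a path of length at most $2k-1$ containing a random edge.

We bound the expected number of such paths.
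There are fewer than $4^k$ ways to choose the length and the positions of the random edges.
Fix one random position, and build the path towards it from both ends.
An edge of $B+f$ can be chosen in at most $2d$ ways.
A random edge can be chosen in at most $2n$ ways, each present with probability $\rho$,
and $2n\rho\leq2d$.
The edge in the fixed position is then determined, and is present with probability~$\rho$.
The expected number of paths is therefore at most:
\[
4^k(2d)^{2k-2}\rho\leq16^kK/L
\]
So the expected number of spoiled arcs is at most $Kd\cdot3\cdot16^kK/L\leq d$.
By Markov's inequality, with probability at least $3/4$ there are at most $4d$ of them.
Hence, with probability at least $1/2$, every choice of $(S,S')$ has an unspoiled arc from $S$ to~$S'$.
In this case, call $x$ \emph{good}.

\emph{Tracks.}
At a good vertex we find a long path by an argument of \citet{BKS}.
Run a depth-first search on the unspoiled arcs.
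The stack always forms a directed path, and no such arc leads from a finished node to an unvisited node.
Each move either reduces the number of unvisited nodes by one, or increases the number of finished nodes by one,
so at some moment the two numbers are equal.
Since $x$ is good, both are then less than $d_x/4$.
The stack is therefore a track with more than $d_x/2$ edges, and so at least $d_x/4$ steps.

The expected sum of $d_x$ over good vertices is at least $|E(B)|/2\geq M/4$.
Fix layers attaining at least this value, which gives at least $M/16$ steps.
Tracks at different vertices of $\X$ share no edges.
Finally, the loop used by a step has just one edge outside $B$,
so it determines the route, and hence the step.
\end{proof}

\subsection{Proof of lower bounds: Repeated Doubling}\label{sec:finish}

\begin{defn}
A \textbf{doubling system} of length $N$ is a presentation of an abelian group
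with generators $g_0,\dots,g_N$ and $h_0,\dots,h_N$.
Some generators are set to zero, and some indices $i\geq1$ are \textbf{active}.
Each active index has a digit $\beta_i\in\{0,1\}$, and relations:
\begin{equation}\label{eqn:double}
g_i=2g_{i-1}+\beta_ih_{i-1}\qquad\qquad h_i=h_{i-1}
\end{equation}
\end{defn}

\begin{lem}\label{lem:simulate}
For large $n$, every doubling system of length $N=\lfloor\ex_k(n)/16\rfloor$
presents the group of a marked graph with $O(n)$ vertices,
with each generator represented by an edge.
\end{lem}

\begin{proof}
Take the tracks from Lemma~\ref{lem:tracks}, shortening or discarding them to leave exactly $N$ steps.
Number the steps in order, one track after another, and let step $i$ have triple $(a_i,b_i,c_i)$.

A \emph{register} $r$ is a separate copy of a subgraph of $B$, with live edges.
We write $r(e)$ for its copy of the edge~$e$.
Since $B$ has no short loops, these edges are free generators.
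Take registers $g$ and $h$, each containing the edges of the tracks.
In both, link the last edge of each track to the first edge of the next,
using Lemma~\ref{lem:link} with $F$ a single edge.
These links cost $O(n)$ vertices in total.
Each register now has $N+1$ free generators,
which we name so that $g(a_i)=g_{i-1}$ and $g(b_i)=g_i$, and likewise for~$h$.

Suppose $I$ is a set of steps in one layer, and $r,r',r''$ are registers containing the relevant edges.
With $O(n)$ more vertices, we can impose exactly the following relations:
\begin{equation}\label{eqn:gate}
r'(b_i)=r(a_i)+r''(c_i)\qquad\text{for all }i\in I
\end{equation}
To do so, add a separate copy of the layer,
in which only the edges $a_i,b_i,c_i$ for $i\in I$ are live.
The triples are private and use different loops,
so these edges are all distinct, and each short loop contains either no live edge or exactly one triple.
Consecutive edges of a loop have opposite signs,
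so the only relations in this copy are $b_i=a_i+c_i$.
Three applications of Lemma~\ref{lem:link} then link the edges $a_i$ to $r$,
the edges $b_i$ to $r'$, and the edges $c_i$ to~$r''$.
We can also omit either term on the right of~\eqref{eqn:gate},
by making its edges dead instead of linking them.

For each layer, take three more registers:
$s$, containing the edges $b_i$ of the active steps in that layer,
and $t$ and $u$, each containing their edges~$c_i$.
Make $u(c_i)$ dead when $\beta_i=0$.
Use~\eqref{eqn:gate} five times, to impose the following for the active steps in the layer:
\begin{align*}
h(b_i)&=h(a_i) & h(b_i)&=u(c_i)\quad\text{(only when $\beta_i=1$)}\\
s(b_i)&=g(a_i)+u(c_i) & s(b_i)&=t(c_i)\\
g(b_i)&=g(a_i)+t(c_i)
\end{align*}
Each of $u(c_i)$, $s(b_i)$ and $t(c_i)$ belongs to a single step,
and eliminating them leaves exactly~\eqref{eqn:double}.
Finally, set the required generators to zero by making their edges dead.
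The number of layers is constant, so we have used $O(n)$ vertices.
\end{proof}

We can now finish both proofs.
Apply Lemma~\ref{lem:simulate} with $\lfloor n/C\rfloor$ in place of~$n$.
For a large enough constant $C$, the graphs below have at most $n$ vertices after unmarking,
and so can be padded to $n\times n$ supports.
By~\eqref{eqn:scale}, we still have $N=\Omega(R_k(n))$.

For Theorem~\ref{thm:groups}, write $\Z^r\oplus T$ as a sum of non-trivial cyclic groups,
and give each summand its own block of consecutive indices.
The first index of each block is inactive, and has $g_i=0$.
For $\Z$, the block has just this index, and $h_i$ is free.
For $\Z/M$, it continues with one active index for each binary digit of $M$, most significant first.
All $h_i$ in the block are equal, and the last $g_i$ is $M$ times their common value.
Setting this last $g_i$ to zero gives $\Z/M$.
The blocks use at most $r+3\log|T|$ indices, which is at most $N$ if $c_1$ is small enough.
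Set all remaining generators to zero, and apply Lemma~\ref{lem:unmark}.

For Theorem~\ref{thm:stable}(b), make every index $i\geq1$ active, and set $h_0=0$.
The group is $\Z$, generated by $g_0$, with $g_N=2^Ng_0$.
Add a separate loop $\gamma^\star$ of length $2k+2$ with one live edge,
and link that edge to an edge representing~$g_N$.
Let $\omega(e)$ be the integer for which $e=\omega(e)g_0$ in the group.
Then $\omega$ vanishes on dead edges and short loops,
and $\omega(\gamma^\star)=\pm2^N$.

Now make an edge representing $g_0$ dead, without changing~$\omega$.
The group becomes trivial, and $|\omega|\leq1$ on all dead edges.
Lemma~\ref{lem:unmark} gives a connected graph $G^*$ with $A_k(G^*)=0$,
where $|\omega(\gamma)|\leq2k$ for every short loop.
Define the conditionals by~\eqref{eqn:realise}, with $\eta=3\omega/2^N$.
Every short loop has error at most $6k\,2^{-N}$,
while $\gamma^\star$ has ratio~8 in one of its two directions.
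This completes the proof.

\begin{rem*}
For $k=2$, the loop $\gamma^\star$ is an induced subgraph with the pattern of zeroes in~\eqref{eqn:AG}.
Label it so that its live edge is $x_3y_1$, and take $\lambda(x_1),\lambda(x_2),\lambda(x_3)=4,2,1$.
As a common weight $w$ on its six edges tends to infinity,
the submatrix tends to~\eqref{eqn:AG}, and no error changes.
So the incompatibility need not be confined to small conditional probabilities.
The constraint on $\gamma^\star$ is a product of local constraints,
but every such product has $2^{\Omega(n^{3/2})}$ factors, matching~\eqref{eqn:fill}.
\end{rem*}

\section{Discussion}

The co-NP verifier of \citet{Emerson} extends to any support for which local constraints are sufficient.
Theorem~\ref{thm:stable} shows that this extension depends on exact arithmetic,
in a way that the original verifier does not.
If local constraints are checked with tolerance $2^{-b}$,
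the smallest such table that can hide a constant-factor incompatibility
has only $\Theta(b^{2/3})$ rows and columns.
The same limitation applies if we train a model by penalising local inconsistency:
a penalty of zero may guarantee coherence, while a very small penalty does not.

There is therefore a trade-off between the length of the loops we test and the precision we need.
The fundamental loops of a spanning tree need only constant precision, by Lemma~\ref{lem:forest},
but their length can be of order~$n$.
For each fixed length, a single quantity $R_k(n)$ determines how many constraints are left untested
and, up to constant factors, how large their group can be and how many digits are needed.

These are worst-case results, and we have not tried to optimise the constants.
The construction for Theorems~\ref{thm:stable} and~\ref{thm:groups} is probabilistic,
and we do not claim that its supports have circuits of size polynomial in $\log n$.
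For applications, it would be useful to identify model classes
whose patterns of zeroes allow every loop to be expressed with few local constraints,
since local tests are stable for such models.

\end{document}
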